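# A Semi-parametric Bernstein–von Mises Theorem for Gaussian-Design Regression in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with Gaussian covariates and an unknown error density when the number of active coefficients is a fraction $\gamma\in(0,1)$ of the sample size. The true density is only assumed to have finite entropy and a finite logarithmic moment. The coefficients receive a flat prior, and the errors a Dirichlet location mixture of normals with Cauchy base measure and inverse gamma variance. We prove that the marginal posterior of each linear functional is asymptotically normal in total variation and merges with the marginal posterior that knows the error density. Credible intervals have exact asymptotic coverage and minimax length. This holds for all $\gamma$ outside a countable set, which is empty for normal, Laplace and Student errors. The limiting variance is given by the Fisher information of a Gaussian smoothing of the true density. With $p\ge n$ covariates whose covariance eigenvalues are bounded below, a spike-and-slab posterior with a diffuse slab selects the true model under a beta-min condition and obeys the same theorem. No condition on the score function is needed.

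## 1 Introduction

Suppose that the data follow the linear model
$$Y=X\theta+\epsilon,\tag{1}$$
where $X$ is an $n\times p$ matrix with rows $x_i^T$, and $\epsilon_1,\dots,\epsilon_n$ are independent with an unknown density $\eta$. In fixed dimension, slopes can be estimated as accurately as if $\eta$ were known (Stone, 1975; Bickel, 1982). A Bayesian who puts a nonparametric prior on $\eta$ hopes that the posterior does this automatically, and that its credible intervals are efficient confidence intervals. A semi-parametric Bernstein–von Mises (BvM) theorem makes that hope precise.

For normal mixture priors, such theorems were proved by Chae, Kim and Kleijn (2019) in fixed dimension and by Chae, Lin and Dunson (2019) under sparsity. Lee, Chae and Lin (2020) extended the latter result to symmetric Hölder densities with exponentially decreasing tails. Their theorem needs the number $s_0$ of nonzero coefficients to be $o(n^{1/6})$, and their worked example needs smoothness above $16.25$. For model selection they also assume a sub-Gaussian score, and they leave open whether this is necessary. Larger models have been treated with Gaussian errors, where the likelihood is explicit; see Bontemps (2011), Castillo, Schmidt-Hieber and van der Vaart (2015), and Jeong and Ghosal (2021).

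The semi-parametric proofs localize the posterior near the truth and then expand the likelihood. This route is closed when the dimension is proportional to $n$. The vector $\theta$ cannot then be estimated consistently, and residuals do not approximate errors. El Karoui et al. (2013) and Donoho and Montanari (2016) showed that M-estimators in this regime behave as if Gaussian noise had been added to the errors. Bean et al. (2013) found the best convex loss for a known log-concave density. On the Bayesian side, Reeves and Pfister (2016) and Barbier et al. (2019) computed limiting risks for a known noise law and a correctly specified prior. Barbier et al. (2021) and Sáenz and Sur (2026) analysed mismatched log-concave posteriors with a fixed working likelihood. None of these works puts a nonparametric prior on the errors.

This paper proves a semi-parametric BvM theorem in the proportional regime, for Gaussian covariates. Let the true density $\eta_0$ have finite entropy and a finite logarithmic moment. It may be asymmetric, discontinuous or as heavy-tailed as the Cauchy density. Let $p/n\to\gamma\in(0,1)$, and suppose that
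$$v\mapsto \text{entropy of }\eta_0*N(0,v)\;-\;\frac\gamma2\log v$$
has a unique minimizer $v_\gamma$. This excludes at most countably many $\gamma$. Write $\mathcal I_\gamma$ for the Fisher information of $\eta_0*N(0,v_\gamma)$, and $\Sigma$ for the covariance of $x_i$. The results are as follows.

1. Take a flat prior on $\theta$ and a Dirichlet mixture prior on $\eta$ with Cauchy base measure and inverse gamma variance. The posterior of $a^T\theta$ is asymptotically normal in total variation, with variance $a^T\Sigma^{-1}a/(n\mathcal I_\gamma)$. Its median has the same sampling variance, and no estimator does better in the minimax sense, even knowing $\eta_0$.
2. For any fixed prior on $\eta$ with $\eta_0$ in its Kullback–Leibler support, the same holds in Kolmogorov distance at all but a vanishing fraction of sample sizes.
3. Let $p\ge n$ and $s_0/n\to\gamma$, with the eigenvalues of $\Sigma$ bounded below. Under a beta-min condition, a spike-and-slab posterior with a diffuse slab is selection consistent and satisfies the first conclusion. In this setting a sub-Gaussian score is therefore unnecessary.

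These results concern random designs and one-dimensional marginals. They do not contain the fixed-design, joint approximations of Lee, Chae and Lin (2020).

The proof uses neither a likelihood expansion nor convergence of score functions. It has two main steps. First, the loss of an estimator can be read from held-out observations with exponential accuracy, whatever the error law. This forces the posterior onto a sphere of the correct radius around an optimal estimator. Second, adding Gaussian noise to a normal mixture only shifts its variance parameter. This gives a finite-sample inequality for ratios of marginal posterior densities, which rules out concentration on a cap of that sphere and yields convergence in total variation.

We also need the behaviour of the posterior when $\eta_0$ is known. The entropy formula behind it is a flat-prior version of that of Barbier et al. (2019). Their hypotheses do not cover our densities, so a proof is included.

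Section 2 gives the priors and assumptions, Section 3 the results, and Section 4 some open questions. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

We write $\phi_v$ for the normal density with mean zero and *variance* $v$. We put $\phi=\phi_1$ and let $\Phi$ be its distribution function. For a density $f$, we write $h(f)=-\int f\log f$ for its entropy, $\mathcal I(f)=\int (f')^2/f$ for its Fisher information and $\hat f$ for its characteristic function. The Kullback–Leibler divergence is $K$, the $L_1$ distance is $d_V$, and the Lévy distance is $d_L$. The Euclidean norm is $\|\cdot\|$.

The data are $D_n=(X,Y)$. The symbols $\mathbb P$ and $\mathbb E$ refer to the true parameter $(\theta_0,\eta_0)$ and include any auxiliary randomness, such as posterior draws. The density $\eta_0$ is fixed, while $p$, $\theta_0$ and $\Sigma$ may depend on $n$.

### 2.2 Prior

We use a product prior $\Pi_\Theta\times\Pi_{\mathcal H}$ on $(\theta,\eta)$. The prior marginal density of the error vector is
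$$m_n(e)=\int\prod_{i=1}^n\eta(e_i)\,d\Pi_{\mathcal H}(\eta).$$
The prior $\Pi_{\mathcal H}$ may depend on $n$. We use two conditions on it.

**(P1)** Under $\Pi_{\mathcal H}$, $\eta=\phi_{\sigma^2}*Q$, where $Q$ is any random probability measure. The variance $\sigma^2$ is independent of $Q$ and has a density $g$ satisfying $g(s)\le(1+t)^\kappa g(s+t)$ for all $s,t>0$ and a fixed $\kappa>0$.

**(P2)** $K(\eta_0^{\otimes n},m_n)=o(n)$.

Every inverse gamma density satisfies the inequality in (P1), because $-(1+s)(\log g)'(s)$ is bounded above. Condition (P2) holds for a fixed prior with $\eta_0$ in its Kullback–Leibler support. Indeed, Jensen's inequality gives
$$K(\eta_0^{\otimes n},m_n)\le n\delta-\log\Pi_{\mathcal H}\{K(\eta_0,\eta)<\delta\}.$$

In Sections 3.1 and 3.2, $p<n$ and $\Pi_\Theta$ is Lebesgue measure. In Section 3.3 we use the spike-and-slab prior of Castillo, Schmidt-Hieber and van der Vaart (2015). A size $s$ is drawn from $\pi_p$, then a support $S$ uniformly among sets of that size, and then $\theta_S$ from $g_S(\theta_S)=(\lambda/2)^{s}e^{-\lambda\|\theta_S\|_1}$. We assume that, for positive constants $A_1,\dots,A_4$,
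$$A_1p^{-A_3}\le\frac{\pi_p(s)}{\pi_p(s-1)}\le A_2p^{-A_4},\qquad 1\le s\le p.\tag{2}$$

### 2.3 True Parameter Class

The only assumption on the error density is

**(D)** $\int\eta_0\log^+\eta_0<\infty$ and $\int\log(1+|y|)\,\eta_0(y)\,dy<\infty$.

A single prior satisfies (P1) and (P2) over this whole class.

**Proposition 2.1.** *Let $Q\sim DP(\alpha)$ and let $\sigma^2$ be inverse gamma, with fixed hyperparameters. If $\alpha$ is a multiple of a Cauchy distribution, then (P2) holds for every $\eta_0$ satisfying (D). If $\alpha$ is a multiple of a normal distribution, it holds for every such $\eta_0$ with finite variance. For symmetric $\eta_0$, both statements remain true when $Q$ is symmetrized.*

Put $H(v)=h(\eta_0*\phi_v)$ and $H(0)=h(\eta_0)$. Under (D), $H$ is finite and nondecreasing, and $H(v)\ge\frac12\log(2\pi ev)$. De Bruijn's identity $H'(v)=\frac12\mathcal I(\eta_0*\phi_v)$ holds for $v>0$ under a logarithmic moment (Wu and Verdú, 2012). Since convolution decreases Fisher information, $H$ is concave.

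For $\gamma\in(0,1)$, the function
$$\Psi_\gamma(v)=H(v)-\frac\gamma2\log v$$
tends to infinity at both ends of $(0,\infty)$. We call $\gamma$ **regular** if $\Psi_\gamma$ has a unique minimizer $v_\gamma$, and we then set
$$\mathcal I_\gamma=\mathcal I(\eta_0*\phi_{v_\gamma})=\gamma/v_\gamma.\tag{3}$$
The stationarity equation (3) appears in Bean et al. (2013).

If $v$ and $v'$ minimize $\Psi_\gamma$ and $\Psi_{\gamma'}$, adding the two optimality inequalities gives $(\gamma'-\gamma)\log(v'/v)\ge0$. Hence all but countably many $\gamma$ are regular. By compactness, minimizers of $\Psi_{\gamma'}$ converge to $v_\gamma$ as $\gamma'$ tends to a regular $\gamma$.

**Remark.** Every $\gamma$ is regular if $\eta_0$ is self-decomposable, as the normal, Laplace, logistic and Student densities are (Steutel and van Harn, 2004). To see this, note that $v\,\mathcal I(\eta_0*\phi_v)$ is the Fisher information of $Z+\epsilon_1/\sqrt v$, with $Z$ standard normal. For such $\eta_0$, decreasing $v$ adds an independent nondegenerate summand, which strictly lowers this information. So $\Psi_\gamma$ has only one critical point.

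### 2.4 Design Matrix

The rows $x_i$ are independent $N_p(0,\Sigma)$ vectors, independent of $\epsilon$, with $\Sigma$ positive definite. The posterior does not use $\Sigma$. No separate intercept is needed, since $\eta_0$ is not assumed to be centred. Only Section 3.3 restricts $\Sigma$ further.

## 3 Main Results

### 3.1 Posterior Spread

The posterior for $\theta$ does not contract, but its distance from the truth has an exact limit. The error distribution is still learned.

**Theorem 3.1.** *Assume (D) and (P2). Let the prior on $\theta$ be flat, and let $p/n$ tend to a regular $\gamma\in(0,1)$. Then for every $\delta>0$,*
$$\mathbb E\,\Pi\Big(\big|\|\Sigma^{1/2}(\theta-\theta_0)\|^2-2v_\gamma\big|>\delta\ \text{ or }\ d_L(\eta,\eta_0)>\delta\;\Big|\;D_n\Big)\to0 .$$

### 3.2 Bernstein–von Mises Theorem

Let $a=a_n\in\mathbb R^p$ be any deterministic nonzero vector. Write $\Pi_a$ for the posterior distribution of $a^T\theta$ and $\hat\tau$ for its median. Write $\Pi^0_a$ for the posterior distribution of $a^T\theta$ when $\eta_0$ is known. Define
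$$\omega_n^2=\frac{a^T\Sigma^{-1}a}{n\,\mathcal I_\gamma}.$$

**Theorem 3.2 (Bernstein–von Mises).** *Under (P1) and the conditions of Theorem 3.1,*
$$\mathbb E\,d_V\big(\Pi_a,N(\hat\tau,\omega_n^2)\big)\to0,\qquad \frac{\hat\tau-a^T\theta_0}{\omega_n}\rightsquigarrow N(0,1).\tag{4}$$
*Moreover, $\mathbb E\,d_V(\Pi_a,\Pi_a^0)\to0$.*

**Corollary 3.3 (Coverage and efficiency).** *Assume the conditions of Theorem 3.2 and fix $z>0$. The equal-tailed credible interval of level $2\Phi(z)-1$ has endpoints $\hat\tau\pm z\omega_n+o_P(\omega_n)$, and its coverage tends to $2\Phi(z)-1$. Every sequence of estimators $\tilde\tau_n$, even one that uses $\eta_0$ and $\Sigma$, satisfies*
$$\limsup_n\ \inf_{\theta\in\mathbb R^p}\mathbb P_{\theta,\eta_0}\big(|\tilde\tau_n-a^T\theta|\le z\omega_n\big)\le2\Phi(z)-1 .$$

If $\mathcal I(\eta_0)$ is finite, then $\mathcal I_\gamma<\mathcal I(\eta_0)$. The classical variance is thus too small, and the posterior supplies exactly the missing amount.

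If $\eta_0$ has finite variance $\sigma_0^2$, the Cramér–Rao inequality and (3) give $1/\mathcal I_\gamma\le\sigma_0^2/(1-\gamma)$, with equality only for normal errors. In every other case the credible interval is asymptotically strictly shorter than the least squares interval.

Condition (P1) can be dropped at the price of a weaker distance and some exceptional sample sizes. The next theorem applies, for example, to location-scale mixtures with normal or Student kernels whenever they satisfy (P2).

**Theorem 3.4 (General priors).** *Assume (D), let the prior on $\theta$ be flat, and let $\Pi_{\mathcal H}$ be any prior on densities that satisfies (P2) and does not depend on $n$. Fix $C>1$. There are sets $N_p\subset\{p+2,\dots,\lfloor Cp\rfloor\}$, omitting only $o(p)$ of these integers, with the following property. If $p\to\infty$, $n\in N_p$ and $p/n$ tends to a regular $\gamma\in(0,1)$, then the conclusions of Theorem 3.2 hold with the Kolmogorov distance in place of $d_V$, and those of Corollary 3.3 hold unchanged.*

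### 3.3 Strong Model Selection Consistency

Now let $p\ge n$. Write $S_\theta$ for the support of $\theta$, and put $S_0=S_{\theta_0}$, $s_0=|S_0|$ and $\theta_{\min}=\min_{j\in S_0}|\theta_{0,j}|$. Let $\Sigma_{S_0}$ be the $S_0\times S_0$ block of $\Sigma$.

**Theorem 3.5 (Selection).** *Assume (D), (P1), (P2), and (2) with $A_4>1$. Let $p\ge n$, and let $s_0/n$ tend to a regular $\gamma\in(0,1)$. Suppose that $\Sigma_{jj}\le1$ for all $j$ and that the eigenvalues of $\Sigma$ are at least a constant $c_0>0$. Suppose also that*
$$\lambda\|\theta_0\|_1\to0,\qquad\lambda\theta_{\min}\ge p^{-A_5}$$
*for a constant $A_5>0$, and put $A_6=A_3+A_5+4$. There is $K_0=K_0(\eta_0,\gamma,c_0)$ such that, if*
$$\theta_{\min}\ge K_0\Big(1\vee s_0^{-1/2}\,p^{A_6s_0/(n-s_0)}\Big),\tag{5}$$
*then $\mathbb E\,\Pi(S_\theta=S_0\mid D_n)\to1$. Furthermore, (4) then holds whenever $a_{S_0}\ne0$, with $\omega_n^2=a_{S_0}^T\Sigma_{S_0}^{-1}a_{S_0}/(n\mathcal I_\gamma)$.*

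If $p\le n^C$ and $\gamma<1/(1+2A_6C)$, condition (5) reduces to $\theta_{\min}\ge K_0$. For larger $\gamma$ it can require polynomially large coefficients. The conditions on $\lambda$ hold, for instance, when the nonzero coefficients have a common order of magnitude and $\lambda\theta_{\min}\asymp p^{-2}$.

The requirement $A_4>1$ does not depend on $\eta_0$. The theorem covers $\eta_0(y)\propto e^{-y^4}$, whose score is not sub-Gaussian, and the uniform density, which has infinite Fisher information.

## 4 Discussion

With Gaussian covariates, a Dirichlet mixture posterior gives calibrated and efficient intervals at dimensions where it cannot locate $\theta$. The reason is that inference on one functional depends on the errors through $\eta_0*\phi_{v_\gamma}$, and this smoothed density can be learned without any smoothness of $\eta_0$.

Several questions remain. The proofs use Gaussianity of the design throughout. They say nothing at non-regular $\gamma$, where $v_\gamma$ jumps, and they give no rate of convergence. We do not claim that (5) is sharp. We also do not know whether the exceptional sample sizes in Theorem 3.4 can actually occur.

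## Appendix A. Notation for Proofs

Except in Appendix C, the prior on $\theta$ is flat and $n\ge p+2$. Replacing $(X,\theta,a)$ by $(X\Sigma^{-1/2},\Sigma^{1/2}\theta,\Sigma^{-1/2}a)$, we assume $\Sigma=I_p$. Limits of random variables are in probability unless marked $\rightsquigarrow$. We write $\mathrm{MI}$ for mutual information, $\mathrm{Ent}$ for discrete entropy, and $f_C$ for the standard Cauchy density.

Let $\hat\theta$ be the least squares estimator, and put
$$r=Y-X\hat\theta,\qquad\mathcal D=(X,r),\qquad U_0=\theta_0-\hat\theta .$$
Then $\epsilon=r-XU_0$, and $(\mathcal D,U_0)$ is a function of $(X,\epsilon)$. For a density $f$ on $\mathbb R^n$, let
$$M_f=\int f(r-Xu)\,du=\int f(\epsilon-Xu)\,du .$$
If $\epsilon$ has density $f$, a linear change of variables gives two facts:

- Given $X$, the residual $r$ has density $\det(X^TX)^{1/2}M_f$ on the orthogonal complement of the columns of $X$.
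- Given $\mathcal D$, the vector $U_0$ has density $f(r-Xu)/M_f$.

We denote this integral and this conditional law by $(M_0,\mu)$ for $f=\eta_0^{\otimes n}$, and by $(M,\nu)$ for $f=m_n$. Thus $\nu$ is the posterior of $\theta-\hat\theta$. The law $\mu$ is both the posterior for known $\eta_0$ and the true conditional law of $U_0$. The first fact and the data processing inequality give
$$\mathbb E\,\frac{M_f}{M_0}\le1,\qquad0\le\mathbb E\log\frac{M_0}{M}\le K(\eta_0^{\otimes n},m_n).\tag{6}$$
Under (P2), Markov's inequality therefore yields, for each $\delta>0$,
$$\mathbb P(M_0>e^{\delta n}M)\le\frac{K(\eta_0^{\otimes n},m_n)+1}{\delta n}\to0.\tag{7}$$

A **centre** is a measurable function $c(\mathcal D)\in\mathbb R^p$. It represents the translation equivariant estimator $\hat\theta+c$, which differs from $\theta_0$ by $c-U_0$. An equivariant estimator based on the first $k\le n$ observations is also equivariant for the full sample, so it too defines a centre.

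Throughout, $x\sim N_p(0,I_p)$ is independent of everything else. The images of $\mu$ and $\nu$ under $u\mapsto x^Tu$ are $\mu_x$ and $\nu_x$. The following projection argument is due to Diaconis and Freedman (1984).

**Lemma A.1.** *Let $U,U'$ be conditionally i.i.d. given $\mathcal D$. Let $c$ be a centre, and let $V_n\ge0$ be tight and $\mathcal D$-measurable. Suppose that $\|U-c\|^2-V_n\to0$ and $\|U-U'\|^2-2V_n\to0$. Then the Lévy distance between $N(0,V_n)$ and the law of $x^T(U-c)$ given $(\mathcal D,x)$ tends to zero.*

*Proof.* The mean squared difference of the two characteristic functions at $t$ is
$$\mathbb E\Big[e^{-t^2\|U-U'\|^2/2}-2e^{-t^2(V_n+\|U-c\|^2)/2}+e^{-t^2V_n}\Big],$$
which tends to zero for each $t$. Tightness and the continuity theorem finish the proof. ∎

## Appendix B. Proofs for Posterior Spread and the Bernstein–von Mises Theorem

Here (D) holds, $p/n$ tends to a regular $\gamma$, and $v=v_\gamma$. We begin with three lemmas. The first concerns known $\eta_0$ and is proved in Appendix D.

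**Lemma B.1.** *There are centres $c$ with $\|U_0-c\|^2\to v$. Every such sequence satisfies $\mathbb E\,d_V(\mu_x,N(x^Tc,v))\to0$.*

Let $(U,\eta)$ be a posterior draw of $(\theta-\hat\theta,\eta)$. Given $\mathcal D$, it is independent of $U_0$.

**Lemma B.2.** *Under (P2), there are centres $c$ with both $\|U_0-c\|^2\to v$ and $\|U-c\|^2\to v$. Also $\hat\eta(t)\to\hat\eta_0(t)$ for every $t$.*

*Proof.* We start with a change of measure in the style of Schwartz (1965) and Barron (1998). Let $\mathbb P_\Pi$ be the law under which $\eta\sim\Pi_{\mathcal H}$ and the errors are i.i.d. from $\eta$. The posterior is the $\mathbb P_\Pi$-law of $(U_0,\eta)$ given $\mathcal D$. Hence, for any measurable set $E$,
$$\mathbb P\{(\mathcal D,U,\eta)\in E\}\le\mathbb P(M_0>e^{\delta n}M)+e^{\delta n}\,\mathbb P_\Pi\{(\mathcal D,U_0,\eta)\in E\}.\tag{8}$$
By (7), the left side tends to zero whenever the last probability is exponentially small.

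Fix a regular $\gamma'\in(\gamma,1)$, and put $k=\lfloor p/\gamma'\rfloor$ and $N=n-k\asymp n$. Lemma B.1, applied to the first $k$ observations, gives a centre $c'$ with $\|U_0-c'\|^2\to v_{\gamma'}$. Put $\Delta=U_0-c'$ and $W=\|\Delta\|^2$. The vector $\Delta$ depends only on $(x_i,\epsilon_i)_{i\le k}$.

For $i>k$, the held-out residuals $R_i=r_i-x_i^Tc'=\epsilon_i+x_i^T\Delta$ are functions of $\mathcal D$. So are
$$Z_t=\frac1N\sum_{i>k}e^{\mathrm itR_i},\qquad S_t=\Big\|\frac1N\sum_{i>k}\sin(tR_i)\,x_i\Big\|^2-\frac{p-1}{N^2}\sum_{i>k}\sin^2(tR_i).$$
The statistic $S_t$ is a variant, with bounded responses, of the signal strength estimator of Dicker (2014).

Suppose that the errors are i.i.d. from an arbitrary $\eta$, and condition on $\Delta$. Let $\xi_i$ be the coordinate of $x_i$ in the direction of $\Delta$, or in any fixed direction if $\Delta=0$. The orthogonal coordinates are independent of $(\xi_i,R_i)_{i>k}$, so
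$$S_t=\Big(\frac1N\sum_{i>k}\xi_i\sin(tR_i)\Big)^2+\frac{\chi^2_{p-1}-(p-1)}{N}\cdot\frac1N\sum_{i>k}\sin^2(tR_i).$$
Put $z_t(\eta,W)=\hat\eta(t)e^{-t^2W/2}$, which is the mean of $Z_t$. By Gaussian integration by parts, $\xi_i\sin(tR_i)$ has mean $t\sqrt W\operatorname{Re}z_t(\eta,W)$. This variable is bounded in absolute value by $|\xi_i|$, so it is uniformly sub-Gaussian and its mean lies in $[-1,1]$. Sub-Gaussian and chi-square tail bounds show that, for each $\delta'>0$, the event
$$|Z_t-z_t(\eta,W)|+\big|S_t-t^2W\{\operatorname{Re}z_t(\eta,W)\}^2\big|>\delta'\tag{9}$$
has exponentially small probability, uniformly in $\eta$ and $\Delta$.

Taking $\eta=\eta_0$ gives $Z_t\to z_t^0:=z_t(\eta_0,v_{\gamma'})$ and $S_t\to t^2v_{\gamma'}(\operatorname{Re}z_t^0)^2$. Now apply (8) to the event (9). With $W'=\|U-c'\|^2$, the posterior draw satisfies
$$z_t(\eta,W')\to z^0_t,\qquad t^2W'\{\operatorname{Re}z_t(\eta,W')\}^2\to t^2v_{\gamma'}(\operatorname{Re}z^0_t)^2 .$$
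For small $t\neq0$ we have $\operatorname{Re}z_t^0>0$, so $W'\to v_{\gamma'}$. The first limit then gives $\hat\eta(t)\to\hat\eta_0(t)$ for all $t$.

Finally, let $\gamma'$ decrease to $\gamma$ through regular values. Since $v_{\gamma'}\to v$, a diagonal choice of $c'$ gives $c$. ∎

Fix the centres of Lemma B.2 and define
$$u=\frac{U-c}{\sqrt v},\qquad T=x^Tu,\qquad T_0=\frac{x^T(U_0-c)}{\sqrt v}.$$
Then $\|u\|\to1$ and $T\rightsquigarrow N(0,1)$. Let $f$ be the density of $T$ given $(\mathcal D,x)$, and put
$$\rho=f/\phi,\qquad P_b(t)=\int_{t-b}^{t+b}f,\qquad\psi(y)=\min(1/y,4).$$

**Lemma B.3.** *Under (P1) and (P2), for all $b,L>0$,*
$$\limsup_n\ \mathbb E\int_{-L}^LP_b(t)\,\psi(\rho(t))\,dt\le2b.\tag{10}$$

*Proof.* Convolving $\phi_{\sigma^2}*Q$ with $\phi_t$ replaces $\sigma^2$ by $\sigma^2+t$. Hence (P1) gives the pointwise bound
$$m_n*\phi_t^{\otimes n}\le(1+t)^\kappa m_n.\tag{11}$$
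This is an approximate form of the superharmonicity of marginal densities used by Stein (1981).

Condition on $x$. Put $e=x/\|x\|$, $\xi=Xe$ and $J(z)=\int_{e^\perp}m_n(z-Xw)\,dw$. The vector $\xi$ is standard normal and independent of $(J,\epsilon)$, and $0<J(\epsilon)<\infty$ almost surely. The posterior density of $e^T(\theta-\theta_0)$ at $s$ is $J(\epsilon-s\xi)/M$. Therefore
$$\frac{f(T_0+y)}{f(T_0)}=\frac{J(\epsilon-s\xi)}{J(\epsilon)},\qquad s=\frac{\sqrt v\,y}{\|x\|}.$$
Integrating over $\xi$ and using (11), we obtain, uniformly for $|y|\le b$,
$$\mathbb E\,\frac{f(T_0+y)}{f(T_0)}\le\mathbb E\Big(1+\frac{vy^2}{\|x\|^2}\Big)^\kappa=1+o(1).$$
Integration over $y$ gives $\mathbb E[P_b(T_0)/f(T_0)]\le2b+o(1)$.

The function $P_b/f$ dominates $1_{[-L,L]}P_b\,\psi(\rho)/\phi$. The latter is bounded by $4/\phi(L)$ and is determined by $(\mathcal D,x)$. By Lemma B.1, replacing the conditional law of $T_0$ by $N(0,1)$ changes its expectation by $o(1)$. This proves (10). ∎

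**Proof of Theorem 3.1.** Lemma B.2 and the continuity theorem give $d_L(\eta,\eta_0)\to0$.

Given $(\mathcal D,x)$, the variable $T_0$ is independent of $T$, and by Lemma B.1 its law approaches $N(0,1)$ in total variation. Hence $T-T_0\rightsquigarrow N(0,2)$. Equivalently,
$$\mathbb E\exp\{-t^2\|U-U_0\|^2/(2v)\}\to e^{-t^2}\quad\text{for all }t.$$
Convergence of Laplace transforms gives $\|U-U_0\|^2\to2v$. ∎

**Proof of Theorem 3.2.**

*Step 1: two posterior draws are asymptotically orthogonal.* Let $u'$ be a conditionally independent copy of $u$, and put $e=u'/\|u'\|$. Fix $\delta\in(0,1)$ and let
$$\mathcal A=\{|e^Tu|\ge\delta,\ \|u\|^2\le1+\delta^2/2\}.$$
Given $(\mathcal D,x,u')$, split the law of $T$ into its parts on $\mathcal A$ and on $\mathcal A^c$. This writes $\rho=\rho_1+\rho_2$, and
$$\psi(\rho)\ge(2-\rho)^+\ge2-\rho_2-\min(\rho_1,2).\tag{12}$$
We take expectations in (12) and average over $[-L,L]$.

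For the left side, use (10) with $b=L+\sqrt L$. For $|t|\le L$ we have $P_b(t)\ge w:=\int_{-\sqrt L}^{\sqrt L}f$, and $\limsup\mathbb E(1-w)\le1/L$. Since $\psi\le4$,
$$\limsup_n\frac1{2L}\,\mathbb E\int_{-L}^L\psi(\rho)\le1+\frac1{\sqrt L}+\frac4L.$$

Given $(u,u')$, the variable $T$ is $N(0,\|u\|^2)$. Since $\|u\|\to1$,
$$\frac1{2L}\,\mathbb E\int_{-L}^L\rho_2=\mathbb E\,\frac{1_{\mathcal A^c}1\{|T|\le L\}}{2L\,\phi(T)}=1-\mathbb P(\mathcal A)+o(1).$$

For the last term, fix $R>0$ and condition on $(u,u',e^Tx)$. On $\mathcal A\cap\{|e^Tx|\le R\}$, the variable $T$ is normal with mean in $[-2R,2R]$ and variance $\|u\|^2-(e^Tu)^2\le1-\delta^2/2$. The conditional mean of $1/\phi(T)$ is therefore at most a finite constant $C(\delta,R)$. As $e^Tx$ is standard normal,
$$\frac1{2L}\,\mathbb E\int_{-L}^L\min(\rho_1,2)\le\frac2{R^2}+\frac{C(\delta,R)}{2L}.$$

Substituting these three estimates in (12) gives
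$$\limsup_n\mathbb P(\mathcal A)\le\frac1{\sqrt L}+\frac4L+\frac2{R^2}+\frac{C(\delta,R)}{2L}.$$
Let $L\to\infty$ and then $R\to\infty$. We conclude that $u^Tu'\to0$, and so $\|u-u'\|^2\to2$.

*Step 2: total variation.* By Lemma A.1, the law with density $f$ tends weakly to $N(0,1)$. Thus $\sup_t|P_1(t)-\Phi_1(t)|\to0$, where $\Phi_1(t)=\Phi(t+1)-\Phi(t-1)$. By (10),
$$\limsup_n\mathbb E\int_{-L}^L\Phi_1\,\psi(\rho)\le2 .$$
We also have
$$\mathbb E\int_{-L}^L\Phi_1\,\rho=\mathbb E\,\frac{\Phi_1(T)1\{|T|\le L\}}{\phi(T)}\to\int_{-L}^L\Phi_1 .$$
Consequently,
$$\limsup_n\mathbb E\int_{-L}^L\Phi_1\,\{\rho+\psi(\rho)-2\}\le2-\int_{-L}^L\Phi_1 .$$
The integrand on the left is nonnegative, so the left side is nondecreasing in $L$. The right side tends to zero as $L\to\infty$. Hence the left side vanishes for every $L$.

The function $y+\psi(y)-2$ is bounded away from zero outside each neighbourhood of $y=1$. It follows that $\mathbb E\int_{-L}^L(1-\rho)^+\phi\to0$ for every $L$. Since $\int|f-\phi|=2\int(1-\rho)^+\phi$, we obtain
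$$\mathbb E\,d_V\big(\nu_x,N(x^Tc,v)\big)\to0.\tag{13}$$

*Step 3: deterministic directions.* First take $a=x$. By (3), $\omega_n^2=\|x\|^2/(n\mathcal I_\gamma)\to v$. By (13), $\hat\tau=x^T(\hat\theta+c)+o_P(1)$, so $(\hat\tau-x^T\theta_0)/\omega_n=-T_0+o_P(1)$. All three assertions for $a=x$ now follow from (13) and Lemma B.1.

The flat prior and the design law are rotation invariant. The two distances and the standardized error are unchanged when $a$ is multiplied by a positive number. Their joint law is therefore the same for every deterministic $a\ne0$, and equals their law for $a=x$. ∎

**Proof of Corollary 3.3.** The statements about the credible interval follow from (4).

For the lower bound, fix $n$ and draw $\theta\sim N_p(0,RI_p)$. Given $(\mathcal D,U_0)$, the estimator $\hat\theta$ is $N_p(-U_0,RI_p)$. As $R\to\infty$, the law of $(\hat\theta,\mathcal D,U_0)$ therefore merges in total variation with one under which $\hat\theta$ is independent of $(\mathcal D,U_0)$.

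Now $\tilde\tau_n-a^T\theta=(\tilde\tau_n-a^T\hat\theta)-a^TU_0$, and the first term is a function of $(\hat\theta,\mathcal D)$. So the infimum in the statement is at most
$$\mathbb E\sup_y\mu\{u:|a^Tu-y|\le z\omega_n\}.$$
By Lemma B.1 and rotation invariance, this tends to $2\Phi(z)-1$. ∎

**Proof of Theorem 3.4.** We use the chain rule argument of Barron (1998). Put $\Gamma(n,p)=\mathbb E\log(M_0/M)$, and let $q(y)=\mathbb E[\eta(y-x^TU)\mid\mathcal D,x]$. Adding an observation with covariate $x$ multiplies $M_0$ by $\eta_0*\mu_x$ and $M$ by $q$, both evaluated at $x^TU_0+\epsilon_{n+1}$. Thus
$$\Gamma(n+1,p)-\Gamma(n,p)=\mathbb E\,K(\eta_0*\mu_x,\,q)\ge0.$$
By (6) and (P2), these increments sum to $o(p)$ over $p+2\le n\le Cp$. After removing $o(p)$ values of $n$, they tend to zero uniformly. Let $N_p$ consist of the remaining values.

Along a sequence as in the theorem, Pinsker's inequality and Lemma B.1 give
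$$\mathbb E\big[\hat\eta(t)e^{\mathrm itx^T(U-c)}\mid\mathcal D,x\big]\to\hat\eta_0(t)e^{-t^2v/2}.$$
By Lemma B.2 we may replace $\hat\eta(t)$ by $\hat\eta_0(t)$, which can be cancelled for small $t$. Taking the expected squared modulus gives $\mathbb Ee^{-t^2\|U-U'\|^2/2}\to e^{-t^2v}$, where $U'$ is a second posterior draw.

Applied at $t$ and $\sqrt2\,t$, this shows that $e^{-t^2\|U-U'\|^2/2}$ has vanishing variance. Hence $\|U-U'\|^2\to2v$. Lemma A.1 gives (13) in Kolmogorov distance. Step 3 above and the proof of Corollary 3.3 then apply. ∎

## Appendix C. Proof for Strong Model Selection Consistency

**Proof of Theorem 3.5.** Put $w_s=\pi_p(s)/\binom ps$. The posterior probability of a support $S$ is proportional to
$$W(S)=w_{|S|}\int m_n(Y-X_S\theta_S)\,g_S(\theta_S)\,d\theta_S .$$
For $S\subset S_0$, let $M_S(y)=\int m_n(y-X_Su)\,du$ and $\Lambda_S=\det(X_S^TX_S)^{1/2}$. We use the notation of Appendix A for the design $X_{S_0}$, so that $M=M_{S_0}(\epsilon)$. Put $W_*=w_{s_0}(\lambda/2)^{s_0}M$. We take $K_0\ge1$.

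*The true model.* The ratio $W(S_0)/W_*$ is the mean of $e^{-\lambda\|\theta\|_1}$ under the flat-prior posterior on $S_0$. Under that posterior, Theorem 3.1 gives
$$\lambda\|\theta\|_1\le\lambda\|\theta_0\|_1+\lambda\sqrt{s_0/c_0}\;O_P(1)\to0,$$
where we used $\lambda s_0\le\lambda\|\theta_0\|_1$. Hence $W(S_0)/W_*\to1$, and the posterior given $S_\theta=S_0$ merges in total variation with the flat-prior posterior. By Theorem 3.2, it now suffices to show that $\sum_{S\ne S_0}W(S)/W_*\to0$.

*A lower bound for $M$.* The function $\log f_C$ is 1-Lipschitz, and a ball of radius $\sqrt n$ in $\mathbb R^{s_0}$ has volume at least one. Restricting the integral to $\|X_{S_0}u\|\le\sqrt n$ therefore gives
$$\Lambda_{S_0}M_{f_C^{\otimes n}}\ge e^{-n}\prod_if_C(\epsilon_i).$$
Combine this with (6), (7), the law of large numbers and a chi-square tail bound. For some $C_0=C_0(\eta_0)$, the event
$$\Omega=\Big\{\Lambda_{S_0}M\ge e^{-C_0n},\ \max_{j\in S_0}\|X_j\|^2\le2n\Big\}$$
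then has probability tending to one. It depends only on $(\epsilon,X_{S_0})$.

*Bounds for other models.* Write $S=S_1\cup T$, where $S_1=S_0\setminus O$, $T\subset S_0^c$ and $|O|=k$. Bounding the slab on $S_1$ by its maximum gives
$$W(S)\le w_{|S|}(\lambda/2)^{s_0-k}\int M_{S_1}(\epsilon+X_O\theta_{0,O}-X_T\theta_T)\,g_T(\theta_T)\,d\theta_T .$$
Fix $\theta_T$ and condition on $(\epsilon,X_{S_1})$. The vector $X_O\theta_{0,O}-X_T\theta_T$ is an element of the column space of $X_{S_1}$ plus $bZ$, where $Z\sim N_n(0,I_n)$ and $b^2\ge c_0k\theta_{\min}^2$. The first part does not affect $M_{S_1}$. Since $m_n$ is a probability density,
$$\Lambda_{S_1}\,\mathbb E_ZM_{S_1}(\epsilon+bZ)\le\Lambda_{S_1}\sup_y\int\phi_{b^2}^{\otimes n}(y-X_{S_1}u)\,du\le b^{-(n-s_0+k)}.\tag{14}$$
Also, with $s=|S_1|$, condition (2) and $A_4>1$ give
$$\sum_{\emptyset\ne T\subset S_0^c}\frac{w_{s+|T|}}{w_s}\le\sum_{t=1}^{p-s}\binom{s+t}{t}\frac{\pi_p(s+t)}{\pi_p(s)}\le\sum_{t\ge1}(A_2p^{1-A_4})^t=o(1).\tag{15}$$

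*Supersets.* Let $k=0$. On $\Omega$, the bounds (11) and (14) give
$$\frac{\mathbb E_ZM_{S_0}(\epsilon+bZ)}{M}\le\min\big\{(1+b^2)^\kappa,\ e^{C_0n}b^{-(n-s_0)}\big\}\le C_1,$$
where $C_1$ depends on neither $b$ nor $n$. By (15), $\mathbb E[1_\Omega\sum_{S\supsetneq S_0}W(S)/W_*]\to0$.

*Models that omit a variable.* Let $k\ge1$. On $\Omega$, Hadamard's inequality gives $\Lambda_{S_0}\le p^k\Lambda_{S_1}$, so $1/M\le e^{C_0n}p^k\Lambda_{S_1}$. Moreover,
$$\frac{w_{s_0-k}}{w_{s_0}}\le\Big(\frac{p^{A_3+1}}{A_1}\Big)^k,\qquad\Big(\frac2{\lambda b}\Big)^k\le\Big(\frac{2p^{A_5}}{\sqrt{c_0}}\Big)^k,$$
and there are at most $p^k$ choices of $O$. By (14) and (15), for large $n$,
$$\mathbb E\Big[1_\Omega\sum_{S\not\supset S_0}\frac{W(S)}{W_*}\Big]\le2e^{C_0n}\sum_{k=1}^{s_0}\Big(\frac{y^k}{\sqrt{c_0k}\,\theta_{\min}}\Big)^{n-s_0},\qquad y=p^{A_6/(n-s_0)}.$$
The sequence $y^k/\sqrt k$ is log-convex, so its maximum is at $k=1$ or $k=s_0$. If $y\ge2$, it is at $k=s_0$. By (5), the right side is at most
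$$2s_0e^{C_0n}\big\{2/(\sqrt{c_0}K_0)\big\}^{n-s_0},$$
which tends to zero when $K_0$ is large enough. ∎

## Appendix D. Auxiliary Lemmas

We first prove Lemma B.1. The interpolation in Lemma D.2 is of the type introduced by Guerra and Toninelli (2002) and used by Barbier et al. (2019). The use of second differences in Lemma D.3 follows Reeves and Pfister (2016). The summation in Lemma D.4 follows Aizenman, Sims and Starr (2003).

In Lemmas D.1–D.4, condition (D) holds and $p/n\to\gamma\in(0,1)$, where $\gamma$ need not be regular. Put $\ell(y)=\log(1+|y|)$, and note that $\ell(y+z)$ and $\ell(yz)$ are both at most $\ell(y)+\ell(z)$.

**Lemma D.1.** *There are centres $\tilde c$ for which $\ell(\|U_0-\tilde c\|)$ is uniformly integrable.*

*Proof.* Fix $\gamma'\in(\gamma,1)$. Let $E$ be the event that, for every unit vector $u$, fewer than $\gamma'n$ of the numbers $|x_i^Tu|$ are at most $b$.

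Suppose that $E$ fails and $\|X\|_{\rm op}\le4\sqrt n$. Then some point $u'$ of a fixed $b$-net of the sphere and some set $I$ of $\lceil\gamma'n\rceil$ rows satisfy $\sum_{i\in I}(x_i^Tu')^2\le25b^2n$. A union bound gives, for a small fixed $b$ and large $n$,
$$\mathbb P(E^c)\le e^{-2n}+2^n(3/b)^p(Cb)^{\gamma'n}\le e^{-n}.$$

On $E$, let $\tilde c$ be a measurable minimizer of $u\mapsto\sum_i\ell(r_i-x_i^Tu)$. Comparison with $u=U_0$ gives
$$(1-\gamma')\,\ell(b\|U_0-\tilde c\|)\le\frac1n\sum_i\ell\big(x_i^T(U_0-\tilde c)\big)\le\frac2n\sum_i\ell(\epsilon_i).$$
The right side is uniformly integrable by (D).

On $E^c$, take $\tilde c=0$. If $s_X$ is the least singular value of $X$, then $\ell(\|U_0\|)\le s_X^{-1}+\sum_i\ell(\epsilon_i)$ and $\mathbb Es_X^{-2}\le p/(n-p-1)$. Since $E$ is independent of $\epsilon$, we get $\mathbb E[1_{E^c}\ell(\|U_0\|)]\to0$. ∎

Define
$$F(n,p)=-\mathbb E\log M_0=nH(0)-h(U_0\mid\mathcal D),\qquad F(n,0)=nH(0).$$
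These quantities are finite. The variables $\log M_0$ and $\log\mu(U_0)$ have integrable negative parts, because $r$ and $U_0$ have logarithmic moments. Their sum $\sum_i\log\eta_0(\epsilon_i)$ is integrable.

Adding a row $x$ multiplies $M_0$ by $(\eta_0*\mu_x)(x^TU_0+\epsilon_{n+1})$. Deleting columns multiplies it by the marginal density, under $\mu$, of the corresponding coordinates of $U_0$. Put $l_p=\mathbb E\log\|x\|=\frac12\log p+o(1)$. Using rotation invariance, we obtain
$$A(n,p):=\mathbb E\,h(\eta_0*\mu_x)=F(n+1,p)-F(n,p),$$
$$B(n,p):=\mathbb E\,h(\mu_x)=F(n,p-1)-F(n,p)+l_p .$$
Deleting two columns and using subadditivity of entropy shows that $F$ is concave in $p$. Adding two rows $x,x'$, with $y=x^TU_0+\epsilon_{n+1}$ and $y'=x'^TU_0+\epsilon_{n+2}$, gives
$$A(n,p)-A(n+1,p)=\mathrm{MI}(y;y'\mid\mathcal D,x,x')\ge0.\tag{16}$$

**Lemma D.2.** *If $v$ minimizes $\Psi_\gamma$, then*
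$$F(n,p)\le nH(v)-\frac p2\log\frac{2\pi e^2v}{p}+o(p).\tag{17}$$

*Proof.* Give $\theta$ the prior $N_p(0,(tp)^{-1}I_p)$. Let $\mathsf h(k,t)$ be its conditional entropy given $k$ observations, and let $\mathsf e(k,t)\le1/t$ be its Bayes risk for squared Euclidean loss. Conditioning reduces entropy, so $\mathsf h(n,t)\le h(U_0\mid\mathcal D)$.

Observing $\sqrt{(t'-t)p}\,\theta+Z$, with $Z$ standard normal, turns this prior into a translate of the prior with parameter $t'>t$. The I-MMSE identity (Guo, Shamai and Verdú, 2005) states that the derivative of $\mathrm{MI}(\theta;\sqrt s\,\theta+Z)$ in $s$ is half the Bayes risk. Applied conditionally on the $k$ observations, it gives
$$\mathsf h(k,t)-\mathsf h(k,t')=\frac p2\int_t^{t'}\mathsf e(k,s)\,ds.\tag{18}$$

Next fix $\delta\in(0,1)$ and $t\ge\delta$, and add $b$ observations. Their residuals with respect to the current posterior mean form a vector $R\overset d=\epsilon+\sqrt WZ$ in $\mathbb R^b$. Here $W,\epsilon,Z$ are independent and $\mathbb EW=\mathsf e(k,t)$. The information in the new observations satisfies
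$$\mathsf h(k,t)-\mathsf h(k+b,t)\le h(R)-bH(0).$$

Put $W_-=\delta^2\lfloor W/\delta^2\rfloor$. Since $\mathbb EW\le1/\delta$, we have $\mathrm{Ent}(W_-)\le C_\delta$. Adding independent $N_b(0,\delta I_b)$ noise to $R$ increases its entropy and produces the law of $R'+S$, where
$$R'=\epsilon+\sqrt{W_-+\delta}\,Z,\qquad S=\sqrt{W-W_-}\,Z'.$$
These two vectors are independent given $W_-$. The coordinates of $S$ have conditional variance at most $\delta^2$, while $R'$ contains Gaussian noise of variance $\delta$. By concavity of $H$ and the Gaussian capacity bound,
$$h(R)\le\mathrm{Ent}(W_-)+h(R'\mid W_-)+\mathrm{MI}(S;R'+S\mid W_-)\le C_\delta+bH\big(\mathsf e(k,t)+\delta\big)+b\delta .$$
Bound $H$ by its tangent at $v$, whose slope is $\beta=\gamma/(2v)$. With $\zeta=H(v)-H(0)-\beta v+(\beta+1)\delta$, we get
$$\mathsf h(k,t)-\mathsf h(k+b,t)\le b\zeta+b\beta\,\mathsf e(k,t)+C_\delta.\tag{19}$$

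For $t\ge0$, let $\bar{\mathsf h}(k,t)$ and $\bar{\mathsf e}(k,t)$ be the averages of $\mathsf h(k,\cdot)$ and $\mathsf e(k,\cdot)$ over $[t+\delta,t+2\delta]$. They satisfy (18) and (19), and $\bar{\mathsf e}(k,\cdot)$ is $\delta^{-2}$-Lipschitz.

Choose $0=k_0<\dots<k_J=n$ with gaps $b_j=k_{j+1}-k_j\le\sqrt n$ and $J=O(\sqrt n)$. Put $t_j=2\beta(n-k_j)/p$. By (18),
$$\bar{\mathsf h}(k_j,t_{j+1})-\bar{\mathsf h}(k_j,t_j)\ge b_j\beta\,\bar{\mathsf e}(k_j,t_{j+1})-C'_\delta .$$
When this is combined with (19) at $(k_j,t_{j+1})$, the risk terms cancel. Summing over $j$ gives
$$h(U_0\mid\mathcal D)\ge\bar{\mathsf h}(n,0)\ge\frac p2\log\frac{2\pi e}{p(t_0+2\delta)}-n\zeta-O_\delta(\sqrt n).$$
Here $t_0\to1/v$ and $n\beta v=p/2+o(p)$. Letting $\delta\to0$ proves (17). ∎

It follows that $A(n,p)$ and $B(n,p)$ are bounded. Indeed, $A\ge H(0)$, and Lemma D.1 gives
$$B\le A\le-\mathbb E\log f_C\big(\epsilon_{n+1}+x^T(U_0-\tilde c)\big)=O(1).$$
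Concavity in $p$ gives $B\ge\{F(n,0)-F(n,p)\}/p+l_p$, which is bounded below by (17).

We also need an entropy comparison. Suppose that $c$ is a centre, $V_n\ge0$ is $\mathcal D$-measurable, $V_n\rightsquigarrow V$ and $\|U_0-c\|^2-V_n\to0$. For $\delta\in(0,1)$, let
$$q_\delta(y)=(1-\delta)\,\phi_{V_n+\delta}(y-x^Tc)+\delta f_C(y-x^T\tilde c).$$
Keeping one summand at a time gives two upper bounds for $-\log q_\delta(x^TU_0)$. The first is bounded below and converges in law, because $(V_n,x^T(U_0-c))\rightsquigarrow(V,\sqrt VZ)$ with $Z$ an independent standard normal. The second is uniformly integrable by Lemma D.1. Truncate the first at a large level, and use the second above that level. Since $-\mathbb E\log q_\delta(x^TU_0)=B+\mathbb EK(\mu_x,q_\delta)$, this yields
$$\limsup\big\{B(n,p)+\mathbb EK(\mu_x,q_\delta)\big\}\le\tfrac12\mathbb E\log\{2\pi e(V+\delta)\}-\log(1-\delta).\tag{20}$$

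**Lemma D.3.** *Suppose that $A(n,p)-A(n+1,p)\to0$. Then there are centres $c$ and tight $\mathcal D$-measurable $V_n\ge0$ with $\|U_0-c\|^2-V_n\to0$. Along any subsequence on which $V_n\rightsquigarrow V$, we have $\mathbb E|\log V|<\infty$ and*
$$\liminf A(n,p)\ge\mathbb EH(V),\qquad\limsup B(n,p)\le\tfrac12\mathbb E\log(2\pi eV).$$

*Proof.* Let $U,U'$ be independent draws from $\mu$, and put $k_t=e^{-t^2\|U-U'\|^2/2}$. Write its Hoeffding decomposition in $L_2(\mu\otimes\mu)$ as
$$k_t=\bar k_t+j_t(U)+j_t(U')+\tilde k_t(U,U'),$$
where $j_t$ is centred and $\tilde k_t$ is centred in each argument. Let $\|\cdot\|_2$ denote the norm of this space.

Put $f_x(u)=e^{\mathrm itx^Tu}-\int e^{\mathrm itx^Tw}d\mu(w)$. Given $(\mathcal D,x,x')$, the mean of $e^{\mathrm it(y+y')}$ minus the product of the means of $e^{\mathrm ity}$ and $e^{\mathrm ity'}$ equals $\hat\eta_0(t)^2\int f_xf_{x'}\,d\mu$. Since $\mathbb E_xf_x(u)\overline{f_x(u')}=\tilde k_t(u,u')$,
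$$\mathbb E_{x,x'}\Big|\int f_xf_{x'}\,d\mu\Big|^2=\|\tilde k_t\|_2^2 .$$
Pinsker's inequality and (16) therefore give
$$|\hat\eta_0(t)|^4\,\mathbb E\|\tilde k_t\|_2^2\le2\{A(n,p)-A(n+1,p)\}\to0.$$

Fix $t>0$ such that $\hat\eta_0$ does not vanish at $t$ or $\sqrt2\,t$. The kernel $k_{\sqrt2t}=k_t^2$ differs from $\{\bar k_t+j_t(U)+j_t(U')\}^2$ by at most $4|\tilde k_t|$. The doubly centred part of this square is $2j_t(U)j_t(U')$. Double centring is an orthogonal projection, so
$$2\|j_t\|_2^2\le\|\tilde k_{\sqrt2t}\|_2+4\|\tilde k_t\|_2\to0.$$
Thus $k_t-\bar k_t\to0$. By Lemma D.1, $\|U-U'\|$ is tight. Hence $V_n=-t^{-2}\log\bar k_t$ is tight, and $\|U-U'\|^2-2V_n\to0$.

Let $\mu'$ be $\mu$ conditioned on the ball of radius $R_n$ about $\tilde c$. If $R_n\to\infty$ slowly enough, then $d_V(\mu,\mu')\to0$, and the $L_2(\mu'\otimes\mu')$ norm of $\|U-U'\|^2-2V_n$ tends to zero. Let $c$ be the mean of $\mu'$, or $\tilde c$ if the ball has no mass, and put $w=\int\|u-c\|^2d\mu'(u)$. Integrating out both draws gives $w-V_n\to0$. Integrating out one gives $\|U-c\|^2+w-2V_n\to0$. Since $(\mathcal D,U)$ and $(\mathcal D,U_0)$ have the same law, the first assertion follows.

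By Lemma A.1, the random measure $\mu_x$, recentred at $x^Tc$, converges in law to $N(0,V)$ along the subsequence. The quantity $h(\eta_0*\mu_x)-H(0)$ is the mutual information between a draw from $\mu_x$ and its sum with an independent error. Mutual information is nonnegative and weakly lower semicontinuous, so $\liminf A\ge\mathbb EH(V)$.

As $A$ is bounded and $H(w)\ge\frac12\log(2\pi ew)$ for all $w>0$, we get $\mathbb E\log^+V<\infty$. Letting $\delta\downarrow0$ in (20) gives the bound on $B$. Since $B$ is bounded below, $\mathbb E\log V>-\infty$. ∎

**Lemma D.4.** *Equality holds in (17).*

*Proof.* Put
$$\chi=\min_{w>0}\big\{H(w)/\gamma-\tfrac12\log(2\pi ew)\big\},$$
and fix $\delta>0$. Arguing along subsequences, Lemma D.3 gives $\delta'>0$ with the following property. If $p>1/\delta'$ and $|p/n-\gamma|<\delta'$, then $|A|,|B|\le C$, and
$$A(n,p)-A(n+1,p)<\delta'\quad\Longrightarrow\quad A(n,p)/\gamma-B(n,p)\ge\chi-\delta.\tag{21}$$

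Extend $F(\cdot,p)$ by linear interpolation. For a fixed integer $J$, put
$$G(p)=\frac1J\int_0^JF(p/\gamma+s,\,p)\,ds,\qquad n_p=\lfloor p/\gamma\rfloor .$$
Change first the sample size and then the dimension. The formulas for $A$ and $B$ give, for large $p$,
$$G(p)-G(p-1)=\frac1J\sum_{j=1}^J\Big\{\frac{A(n_p+j,p)}\gamma-B(n_p+j,p)\Big\}+l_p+O(1/J),$$
where the remainder comes from a bounded number of end terms.

Since $A(\cdot,p)$ is monotone and bounded, the premise of (21) fails for at most $2C/\delta'$ values of $j$. Taking $J$ large, we obtain $G(p)-G(p-1)\ge\chi+\frac12\log p-2\delta$ for all large $p$. Summation gives
$$G(p)\ge p(\chi-2\delta)+\frac p2\log\frac pe-o(p).$$
Finally, $F(n,p)=G(p)+o(p)$ because $A$ is bounded. As $\delta$ is arbitrary, this is the reverse of (17). ∎

**Proof of Lemma B.1.** Let $\gamma$ be regular and $v=v_\gamma$. Inequality (17) remains true with any $w>0$ in place of the minimizer, and by Lemma D.4 it is an equality at minimizers.

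Take $b=\lfloor\delta n\rfloor$ with $\delta$ small, and let $w$ minimize $\Psi_{\gamma/(1-\delta)}$. By (16),
$$A(n,p)\le\frac{F(n,p)-F(n-b,p)}b\le H(w)+o(1).$$
Next take $b=\lfloor\delta p\rfloor$, and let $w'$ minimize $\Psi_{(1-\delta)\gamma}$. By concavity in $p$,
$$B(n,p)\ge\frac{F(n,p-b)-F(n,p)}b+l_p\ge\frac12\log(2\pi e^2w')+\frac{1-\delta}{2\delta}\log(1-\delta)-o(1).$$
Both $w$ and $w'$ tend to $v$ as $\delta\to0$. So, along every sequence with $p/n\to\gamma$,
$$\limsup A(n,p)\le H(v),\qquad\liminf B(n,p)\ge\tfrac12\log(2\pi ev).\tag{22}$$

Since $A$ is monotone and bounded, some $k\in[n-\sqrt n,n]$ satisfies $A(k,p)-A(k+1,p)=O(n^{-1/2})$. Apply Lemma D.3 and (22) to the first $k$ observations. Every subsequential limit $V$ then satisfies $\mathbb E\Psi_\gamma(V)\le\Psi_\gamma(v)$, so $V=v$ almost surely. This proves the first assertion.

For the second, use (20) with $V_n=v$, together with (22). We obtain
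$$\limsup\mathbb EK(\mu_x,q_\delta)\le\tfrac12\log(1+\delta/v)-\log(1-\delta).$$
Apply Pinsker's inequality and let $\delta\to0$. ∎

**Proof of Proposition 2.1.** We first note that $H(v)\to H(0)$ as $v\downarrow0$. Write $h(f)=-K(f,f_C)-\int f\log f_C$ with $f=\eta_0*\phi_v$. The divergence is weakly lower semicontinuous and $\log f_C$ is Lipschitz, so $\limsup_{v\downarrow0}H(v)\le H(0)$. It therefore suffices to show that, for each $v>0$,
$$-\mathbb E\log m_n(\epsilon)\le nH(v)+o(n).$$

Fix $\delta>0$ and let $C_j=[j\delta,(j+1)\delta)$. Let $J_i$ index the cell containing $\epsilon_i+\sqrt v\,\xi_i$, where the $\xi_i$ are independent standard normals. Let $P(j_1,\dots,j_n)$ be the prior mean of $\prod_iQ(C_{j_i})$, and put
$$\underline\phi(e,j)=\inf\{\phi_s(e-z):z\in C_j,\ v\le s\le v+\delta\}.$$
Then
$$m_n(e)\ge\Big(\int_v^{v+\delta}g\Big)\sum_{j_1,\dots,j_n}P(j_1,\dots,j_n)\prod_i\underline\phi(e_i,j_i).$$
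Jensen's inequality for the conditional law of $J=(J_1,\dots,J_n)$ given $\epsilon$ yields
$$-\mathbb E\log m_n(\epsilon)\le-\mathbb E\log P(J)-n\,\mathrm{Ent}(J_1\mid\epsilon_1)-n\,\mathbb E\log\underline\phi(\epsilon_1,J_1)+O(1).\tag{23}$$
We have
$$-\log\underline\phi(\epsilon_1,J_1)\le\tfrac12\log\{2\pi(v+\delta)\}+\frac{(\sqrt v|\xi_1|+\delta)^2}{2v},$$
and the mean of the right side tends to $\frac12\log(2\pi ev)$ as $\delta\to0$. By data processing,
$$\mathrm{Ent}(J_1)-\mathrm{Ent}(J_1\mid\epsilon_1)\le H(v)-\tfrac12\log(2\pi ev).$$
So it remains to prove that $-\mathbb E\log P(J)\le n\,\mathrm{Ent}(J_1)+o(n)$ for fixed $\delta$.

Let $N_j$ be the number of $i$ with $J_i=j$, and put $q_j=\mathbb P(J_1=j)$. The Dirichlet moment formula gives
$$P(J)\ge(en)^{-\alpha(\mathbb R)}\ \frac{\prod_jN_j!}{n!}\prod_{j:N_j\ge1}\frac{\alpha(C_j)}n .$$
A multinomial probability is at most one, so $\prod_jN_j!/n!\ge\prod_jq_j^{N_j}$. This factor contributes at most $n\,\mathrm{Ent}(J_1)$.

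Next, $-\log\alpha(C_j)\le\varphi(j)$, where $\varphi(j)=C\log(2+|j|)$ in the Cauchy case and $\varphi(j)=C(1+j^2)$ in the normal case. In both cases $\mathbb E\varphi(J_1)<\infty$. Splitting the occupied cells at $|j|=n^{1/4}$ gives
$$\mathbb E\sum_{j:N_j\ge1}\log\frac n{\alpha(C_j)}\le O(n^{3/4})+n\,\mathbb E\Big[\{4\log|J_1|+\varphi(J_1)\}\,1\{|J_1|>n^{1/4}\}\Big]=o(n).$$
This proves the first two statements.

For the symmetrized prior, apply the same bound to the merged cells $C_j\cup C_{-j-1}$. Then $P(J)$ acquires a factor $2^{-n}$. For symmetric $\eta_0$ the merged label has entropy $\mathrm{Ent}(J_1)-\log2$, so the bound is unchanged. ∎

## References

Aizenman, M., Sims, R. and Starr, S. L. (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B* 68.

Barbier, J., Chen, W.-K., Panchenko, D. and Sáenz, M. (2021). Performance of Bayesian linear regression in a model with mismatch. arXiv:2107.06936.

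Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.* 116.

Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci.* 110.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10.

Bontemps, D. (2011). Bernstein–von Mises theorems for Gaussian regression with increasing number of regressors. *Ann. Statist.* 39.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43.

Chae, M., Kim, Y. and Kleijn, B. J. K. (2019). The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors. *Statist. Sinica* 29.

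Chae, M., Lin, L. and Dunson, D. B. (2019). Bayesian sparse linear regression with unknown symmetric error. *Inf. Inference* 8.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110.

Guerra, F. and Toninelli, F. L. (2002). The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.* 230.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

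Jeong, S. and Ghosal, S. (2021). Unified Bayesian theory of sparse linear regression with nuisance parameters. *Electron. J. Stat.* 15.

Lee, K., Chae, M. and Lin, L. (2020). Bayesian high-dimensional semi-parametric inference beyond sub-Gaussian errors. arXiv:2008.13174.

Reeves, G. and Pfister, H. D. (2016). The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. arXiv:1607.02524.

Sáenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Steutel, F. W. and van Harn, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line.* Marcel Dekker.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.

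Wu, Y. and Verdú, S. (2012). Functional properties of minimum mean-square error and mutual information. *IEEE Trans. Inform. Theory* 58.
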